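# Decision-Aware Denoising at the Root-n Rate for Every Linear Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to act on $n$ noisy cost estimates is to smooth them and pass the result to an optimizer. Tuning the smoother requires estimating the true cost of the resulting decision from the data that produced it. For weakly-coupled problems with Gaussian noise, Gupta, Huang, and Rusmevichientong obtain uniform error $\tilde O(n^{3/4})$ when the smoother is sparse and well conditioned. We construct an estimator, the *balanced Stein correction*, whose uniform error is $\tilde O(\sqrt n)$. This rate is optimal up to logarithms. For polyhedral blocks and finite policy classes, it holds for every smoothing matrix, every signal and every known noise covariance of bounded norm. With blocks of bounded size and complexity, the error is $o(n)$ whenever the number of coupling constraints and the logarithms of the numbers of policies and first-stage decisions are $o(n)$. A second theorem treats convex blocks, regularization and infinite classes. The main tool is a decomposition of the noise into logarithmically many pieces, each of which satisfies a Brascamp–Lieb inequality however strongly the smoother correlates the decisions.

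*Key words:* Policy evaluation. Linear smoothers. Small-data, large-scale optimization. Brascamp–Lieb inequality.

## 1. Introduction

A city that allocates safety improvements across thousands of neighborhoods may have only a rough estimate of the need in each. Averaging over similar neighborhoods helps, but the right amount of averaging depends on the allocation problem. To choose it, the city must predict how well each candidate allocation will perform.

Gupta, Huang, and Rusmevichientong formalize this task in *Decision-Aware Denoising*, henceforth GHR. One wishes to solve
$$\min_{x\in\mathcal X\subseteq[0,1]^n}\ \mu^\top x \tag{1}$$
but sees only $Z=\mu+\xi$. A policy $x(Z,\theta)$ solves (1) with a denoised vector in place of $\mu$. Its in-sample cost differs from its true cost by the *optimism* $\xi^\top x(Z,\theta)$, which must be estimated uniformly in $\theta$.

GHR's estimator is the one-shot Variance Gradient Correction (VGC). Their general bound, Theorem 4.3, trades a term of order $\sqrt n/h$ against a stability term that grows with the step size $h$. It leads to their Theorem 6.11, which bounds the error for Gaussian noise, affine denoisers and weakly-coupled regions by
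$$\tilde O\Big(S^{3/4}n^{3/4}\sqrt{mT_{\max}}\ \log(|\mathcal X^0|/\epsilon)\Big). \tag{2}$$
Here $S$ is the block size, $m$ the number of coupling constraints, $\mathcal X^0$ the set of first-stage decisions, and $\epsilon$ the failure probability. The quantity $T_{\max}$ counts the denoised values that one observation can affect. We have suppressed factors for the complexity of the policy class.

We show that the exponent $3/4$ can be lowered to $1/2$ and that $T_{\max}$ can be removed. Removing $T_{\max}$ is the main difficulty. With a dense smoother, the optimism can fluctuate on the scale $n$ (Example 2.2), so an estimator has to follow its realized value.

### 1.1. Our Contributions

1. We estimate the optimism to within $\tilde O(\sqrt{nS})$ for any rule in which each decision is a measurable function of at most $S$ linear statistics (Theorem 3.2). The statistics may be dense and arbitrarily correlated.
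2. We deduce a uniform bound for any feasible region. It plays the role of GHR's Theorem 4.3, with an observable distance in place of solution stability (Theorem 4.1).
3. For polyhedral blocks and a finite class $\Theta$, we replace (2) by
$$\tilde O\Big(\sqrt{nS\,\big(m+\log(|\Theta||\mathcal X^0|/\epsilon)\big)}\Big),$$
with no condition on the smoothers (Theorem 5.1).
4. We extend the root-$n$ rate to convex blocks, regularized policies and infinite classes (Theorem 5.3).
5. We show that the dependence on $n$ and $\log|\Theta|$ is optimal up to logarithms (Proposition 4.2). No step size allows the one-shot VGC to attain it (Proposition 3.3).

### 1.2. Relationship to Prior Work

Gupta and Rusmevichientong (2021) introduced debiasing in this regime, using a finite-difference form of Stein's (1981) identity. Gupta, Huang, and Rusmevichientong (2022) obtained errors $\tilde O(n^{2/3})$ under coupling by variables and $\tilde O(n^{3/4})$ under coupling by constraints. Both papers study separable plug-ins, whose $j$th coordinate uses only $Z_j$. GHR allow smoothing across coordinates and control the resulting dependence by coloring a graph. Theirs is the closest result we know, and we borrow their idea of treating dual variables and first-stage decisions as extra policy parameters.

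For a fixed Lipschitz policy, a root-$n$ bound on Stein's correction follows from the variance formula of Bellec and Zhang (2021). That formula does not apply to the discontinuous solutions of linear programs. Koch et al. (2026) obtain minimax regret for thresholded linear smoothers under a model for the signal. Our target is the realized cost, and we impose no structure on the signal.

Several of our ingredients are classical. The differentiation formula is due to M. Riesz and Boas (see Boas, 1937). We use the geometric Brascamp–Lieb inequality of Ball and Barthe in the form given by Chen, Dafnis, and Paouris (2015). The fixed point in Lemma 3.1 is a weighted subspace version of the regularized Tyler estimator (Ollila and Tyler, 2014; Sun, Babu, and Palomar, 2014), a relative of Forster's (2002) transform. Conditioning on a little Gaussian information to weaken correlations appears in Eldan (2020). Counting dual solutions by hyperplane arrangements is familiar from online linear programming (Agrawal, Wang, and Ye, 2014). To our knowledge, the recursive decomposition of the noise and the resulting guarantee for arbitrary smoothers are new.

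## 2. Model

We observe $Z=\mu+\xi$, where $\mu\in\mathbb R^n$ is unknown and $\xi\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma\preceq\sigma^2I$ is known and need not be diagonal. Throughout, $n\ge4$, $\epsilon\in(0,1)$, and $C,c$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, and $N$ for a standard normal variable with density $\varphi$.

### 2.1. Policy Classes

Partition the coordinates into $S_0,S_1,\dots,S_K$ and let $S=\max_{k\ge1}|S_k|$. A *weakly-coupled* region has the form
$$\mathcal X=\big\{x:\ x^0\in\mathcal X^0,\quad x^k\in\mathcal X^k(x^0)\ \ (k\ge1),\quad A(x^0)x\le b(x^0)\big\}. \tag{3}$$
The set $\mathcal X^0\subseteq[0,1]^{S_0}$ is finite, and is a singleton if $S_0$ is empty. Each block $\mathcal X^k(x^0)\subseteq[0,1]^{S_k}$ is nonempty, compact and convex. The matrix $A(x^0)$ has $m$ rows, and $A_k$ denotes its columns in $S_k$.

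For $\theta\in\Theta$, let $T(z,\theta)=L(\theta)z+l(\theta)$ and
$$x(z,\theta)\in\arg\min_{x\in\mathcal X}\ T(z,\theta)^\top x+\rho(\theta)\sum_j\psi(x_j).$$
Here $\rho(\theta)\ge0$, and $\psi:[0,1]\to\mathbb R_+$ is convex and continuous. Ties go to the lexicographically smallest solution.

We compare these policies with simpler rules, which need not be feasible.

**Definition 2.1 (Rank-$S$ Rule).** *A map $f:\mathbb R^n\to[0,1]^n$ is a rank-$S$ rule if $f_j(z)=g_j(B_jz)$ for each $j$, where $B_j\in\mathbb R^{S\times n}$ and $g_j$ is Borel.*

### 2.2. The Oracle Benchmark

The *uniform error* of an estimator $\hat c$ is $\sup_\theta|\hat c(\theta)-\mu^\top x(Z,\theta)|$. The *regret* of a selection $\hat\theta$ is $\mu^\top x(Z,\hat\theta)-\inf_\theta\mu^\top x(Z,\theta)$. A minimizer of $\hat c$ has regret at most twice the uniform error, so our evaluation bounds also give learning bounds.

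### 2.3. An Example with Strong Dependence

**Example 2.2.** Let $\mathcal X=[0,1]^n$, $\mu=0$, $\Sigma=I$, $\rho=0$ and $T_j=Z_j+Z_1$. Then $x_j=\mathbb I\{\xi_j<-\xi_1\}$ is a rank-one rule. The law of large numbers, applied conditionally on $\xi_1$, gives
$$n^{-1}\xi^\top x(Z)\to-\varphi(\xi_1).$$
Thus the optimism does not concentrate around its mean. In this example it is clear what to condition on. For a general smoother, dependence can occur in many directions and at many scales.

## 3. Balanced Stein Correction for Policy Evaluation

The following lemma finds a suitable conditioning for any smoother.

**Lemma 3.1 (Balancing).** *Let $U_1,\dots,U_n\in\mathbb R^{n\times S}$ and $\alpha_1,\dots,\alpha_n\ge0$. There is a matrix $0\preceq Q\preceq I$ such that*
$$\sum_j\alpha_j\Pi_j\preceq I\qquad\text{and}\qquad\operatorname{tr}(I-Q)\le S\sum_j\alpha_j,$$
*where $\Pi_j$ is the orthogonal projection onto the range of $Q^{1/2}U_j$.*

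Fix a rank-$S$ rule $f$ and a confidence parameter $H\ge1$. Set
$$\ell=\log\Big(e+\frac n{SH}\Big),\qquad \mathcal E(H)=\sigma\sqrt{nSH}\ \ell^{3/2},\qquad J=\lceil2\ell\rceil,\qquad\Omega=2\sqrt\ell .$$
The Riesz–Boas nodes and weights are
$$t_k=\frac{(2k+1)\pi}{2\Omega},\qquad w_k=\frac{4\Omega(-1)^k}{\pi^2(2k+1)^2},\qquad k\in\mathbb Z.$$

Start from $M_0=\Sigma^{1/2}/\sigma$. For $s=0,\dots,J-1$, let $a_{sj}^\top$ be the $j$th row of $M_s$ and proceed as follows.

1. Apply Lemma 3.1 with $U_j=\Sigma^{1/2}B_j^\top$ and $\alpha_j=\|a_{sj}\|^2/(2S)$. Call the resulting matrices $Q_s$ and $\Pi_{sj}$.
2. Write $\Pi_{sj}Q_s^{1/2}a_{sj}=c_{sj}u_{sj}$, with $c_{sj}\ge0$ and $\|u_{sj}\|=1$.
3. Set $M_{s+1}=M_s(I-Q_s)$.

None of these quantities depends on $Z$ or $\mu$. The *balanced Stein correction* is
$$D_f(Z)=\sigma\sum_{s=0}^{J-1}\sum_{j=1}^nc_{sj}\sum_{k\in\mathbb Z}w_k\,f_j\big(Z+t_k\Sigma^{1/2}Q_s^{1/2}u_{sj}\big). \tag{4}$$

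### 3.1. Intuition for the Construction

Split the standardized noise into independent parts with covariances $Q_0$ and $I-Q_0$, and condition on the second. The first inequality in Lemma 3.1 makes the weighted decisions concentrate as if they were independent. A differentiation formula then estimates the optimism due to the first part.

The second inequality shows that the noise left uncorrected has at most half the original total variance. We repeat the step on that remainder until it is negligible.

### 3.2. Properties of the Correction

**Theorem 3.2 (Error for a Fixed Rule).** *For every rank-$S$ rule $f$, every $\mu\in\mathbb R^n$ and every $H\ge1$,*
$$\mathbb P\big(|\xi^\top f(Z)-D_f(Z)|>C\,\mathcal E(H)\big)\le e^{-H}.$$

The bound does not depend on the matrices $B_j$ or on any regularity of the functions $g_j$.

### 3.3. Comparison to the One-Shot VGC

A sharper analysis of GHR's estimator could not give this rate, even without smoothing or coupling.

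**Proposition 3.3 (Lower Bound for the VGC).** *Let $\mathcal X=[0,1]^n$, $T(Z)=Z$, $\rho=0$, $\Sigma=I$ and $\mu=(1,\dots,1)$. For every $h>0$, the one-shot VGC with GHR's perturbation $\delta_h\sim\mathcal N(0,(2h+h^2)I)$ has root mean squared error at least $cn^{3/5}$.*

## 4. Bounding the Estimation Error by Distance to a Rank-$S$ Rule

The correction for a rule also serves any decision close to that rule's output.

**Theorem 4.1 (Uniform Error Bound).** *Let $\mathcal F$ be a fixed finite family of rank-$S$ rules, and let $H\ge\log(4|\mathcal F|/\epsilon)$. With probability at least $1-\epsilon$, for all $x\in[0,1]^n$ and $f\in\mathcal F$,*
$$\big|Z^\top x-D_f(Z)-\mu^\top x\big|\ \le\ C\,\mathcal E(H)+\sigma\sqrt\ell\ \|x-f(Z)\|_1 .$$

Given $\mathcal F$, we therefore use the estimator
$$\hat c(\theta)=Z^\top x(Z,\theta)-D_{\hat f}(Z),\qquad\hat f\in\arg\min_{f\in\mathcal F}\|x(Z,\theta)-f(Z)\|_1. \tag{5}$$

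### 4.1. Can the Rate Be Improved?

Standard Bayesian arguments show that the powers of $n$ and $H$ are the right ones.

**Proposition 4.2 (Lower Bounds).** *Let $\Sigma=\sigma^2I$.*

*(i) Suppose a policy satisfies $\|x(z)\|^2\ge\beta n$ for all $z$. For every estimator of $\mu^\top x(Z)$, there is a $\mu$ at which its error is at least $\sigma\sqrt{\beta n}/3$ with probability at least $1/2$.*

*(ii) For each integer $1\le d\le n$, there is a class of $2^d$ affine plug-in policies on $[0,1]^n$ for which every selection has expected regret at least $\sigma\sqrt{nd}/10$ at some $\mu$ with $\|\mu\|_\infty\le\sigma$. Hence every estimator has worst-case expected uniform error at least $\sigma\sqrt{nd}/20$.*

GHR's Corollary 5.3(i) states a rate $\tilde O(n^{1/4})$ for certain regularized policies. That calculation omits a term of order $\sqrt n$ which their Theorem 5.2 contains for every $h$.

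## 5. Bounds for Plug-in Policies in Weakly-Coupled Problems

### 5.1. Polyhedral Blocks and Arbitrary Smoothers

Once a basis is fixed, the dual solution of a linear program is a linear function of the costs. Substituting it into a block subproblem gives a rank-$S$ rule. The substitution creates strong dependence between blocks, which Theorem 3.2 permits. This yields our main result.

**Theorem 5.1 (Root-$n$ Error for Every Linear Smoother).** *Suppose each block in (3) is a polytope with at most $v$ vertices, $\Theta$ is finite, and $\rho=0$. Let*
$$H=\log\frac{4|\Theta||\mathcal X^0|}{\epsilon}+2m\log\Big(2e\big(1+nv^2/m\big)\Big),$$
*where the last term is zero if $m=0$. There is a family $\mathcal F$, independent of $\mu$, such that for every $\mu\in\mathbb R^n$, with probability at least $1-\epsilon$,*
$$\sup_{\theta\in\Theta}\big|\hat c(\theta)-\mu^\top x(Z,\theta)\big|\ \le\ C\sigma\sqrt{nSH}\ \log^{3/2}\Big(e+\frac n{SH}\Big).$$

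The theorem drops GHR's sparsity, scaling, invertibility and positive-semidefiniteness conditions on $L(\theta)$. It also drops general position, strict feasibility, independence of the noise coordinates, and dependence on $\|\mu\|_\infty$.

For fixed $S$, $v$, $\sigma$ and $\epsilon$, the error is $o(n)$ whenever
$$m+\log|\mathcal X^0|+\log|\Theta|=o(n).$$
Proposition 4.2(ii) shows that the condition on $\log|\Theta|$ cannot be relaxed. By comparison, (2) is $o(n)$ only if $mT_{\max}=o(\sqrt n)$ and $\log|\mathcal X^0|=o(n^{1/4})$.

Consider the policy class in GHR's case study, which selects a fixed number of locations after box-kernel smoothing with any bandwidth. There $T_{\max}=n$, so (2) is uninformative. The class has $O(n^2)$ distinct matrices, with $S=m=1$ and $v=2$. Under Gaussian noise, Theorem 5.1 gives error and regret $O(\sigma\sqrt n\log^2n)$ with probability at least $1-1/n$.

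### 5.2. Convex Blocks and Infinite Classes

To pass from an infinite class to a finite cover, we must prevent many blocks from being nearly tied at once. We now allow the plug-in to include a random tie-breaking term:
$$T(Z,\theta)=L(\theta)Z+l(\theta)+\gamma\zeta.$$
Here $\zeta\sim\mathcal N(0,I)$ is observed and independent of $Z$. The choice $\gamma=0$ gives the original policies.

**Assumption 5.2.** *There are $p\ge1$, $\tau>0$ and a known $R\ge n$ with the following properties.*

*(a) For each $\theta$, some matrix $0\preceq\Gamma\preceq\operatorname{Cov}(T(Z,\theta))$ satisfies $\Gamma\preceq p\tau^2I$ and has diagonal blocks $\Gamma_{kk}\succeq\tau^2I$ for all $k\ge1$.*

*(b) For each $x^0\in\mathcal X^0$, some feasible point with that first stage has slack at least $1/R$ in every coupling constraint.*

*(c) The quantities $m,\sigma,\gamma,1/\tau,\rho,\psi$ and all entries of $\mu,A,L,l$ are at most $R$ in absolute value.*

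*(d) There is a finite set $\Theta_0\subseteq\Theta$ such that each $\theta$ has a $\theta_0\in\Theta_0$ with $|\rho(\theta)-\rho(\theta_0)|\le R^{-8}$ and*
$$\|T(z,\theta)-T(z,\theta_0)\|_1\le R^{-8}(\|z\|_1+1)\quad\text{for all }z.$$

Part (a) is weaker than GHR's Assumptions 6.2–6.3. Those require $\|L\|\le1$ and a lower bound $\sigma_{\min}$ on the singular values of the diagonal blocks of $L$. For independent noise with precisions in $[\nu_{\min},\nu_{\max}]$, they give (a) with
$$\gamma=0,\qquad\Gamma=L\Sigma L^\top,\qquad\tau^2=\frac{\sigma_{\min}^2}{\nu_{\max}},\qquad p=\frac{\nu_{\max}}{\nu_{\min}\sigma_{\min}^2}.$$
Part (a) also holds with $p=1$ whenever $\operatorname{Cov}(T)\succeq\tau^2I$. In particular, it holds for every class after adding a tie-breaking term with $\gamma=\tau=n^{-10}$.

**Theorem 5.3 (Convex Blocks and Infinite Classes).** *Under Assumption 5.2, let $H=\log(8|\Theta_0||\mathcal X^0|/\epsilon)+17m\log R$. There is a family $\mathcal F$, which may depend on $\zeta$ but not on $Z$ or $\mu$, such that with probability at least $1-\epsilon-e^{-n}$,*
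$$\sup_{\theta\in\Theta}\big|\hat c(\theta)-\mu^\top x(Z,\theta)\big|\le C\sqrt p\ \mathcal E(H).$$

Our cover is finer than GHR's cover at scale $n^{-1/2}$. For classes with polynomial covering numbers and $R$ polynomial in $n$, both have log-cardinality $O(\log n)$. In that case Theorem 5.3 improves their $\tilde O(n^{3/4})$ rate to $\tilde O(\sqrt n)$, with no factor $T_{\max}$. The bound is also uniform over regularization strengths down to zero.

## 6. Conclusion

In weakly-coupled problems with Gaussian noise, linear denoisers can be evaluated and tuned at the root-$n$ rate, even when they make all decisions strongly dependent.

Several questions remain. We have not shown that the logarithmic factors or the dependence on $S$ are sharp. Our results require Gaussian noise with known covariance, as GHR's Theorem 6.11 does, and so do not subsume the sub-Gaussian statement of their Theorem 4.3. Finally, the balancing matrices are defined through limits of a fixed-point iteration, and we make no claim about running time.

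## References

Agrawal, S., Z. Wang, and Y. Ye (2014). "A dynamic near-optimal algorithm for online linear programming." *Operations Research* 62.

Bellec, P. C. and C.-H. Zhang (2021). "Second-order Stein: SURE for SURE and other applications in high-dimensional inference." *Annals of Statistics* 49.

Boas, R. P. (1937). "The derivative of a trigonometric integral." *Journal of the London Mathematical Society* 12.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors." *Advances in Mathematics* 280. arXiv:1306.2410.

Eldan, R. (2020). "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation." *Probability Theory and Related Fields* 176.

Forster, J. (2002). "A linear lower bound on the unbounded error probabilistic communication complexity." *Journal of Computer and System Sciences* 65.

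Gupta, V., M. Huang, and P. Rusmevichientong (GHR). "Decision-Aware Denoising." Manuscript.

Gupta, V., M. Huang, and P. Rusmevichientong (2022). "Debiasing in-sample policy performance for small-data, large-scale optimization." *Operations Research*. arXiv:2107.12438.

Gupta, V. and P. Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives." *Management Science* 67.

Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026). "Policy learning with weak signals." arXiv:2610.10167.

Ollila, E. and D. E. Tyler (2014). "Regularized M-estimators of scatter matrix." arXiv:1405.2528.

Stein, C. (1981). "Estimation of the mean of a multivariate normal distribution." *Annals of Statistics* 9.

Sun, Y., P. Babu, and D. P. Palomar (2014). "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms." arXiv:1407.3079.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

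## Appendix A: Background Results

**Theorem A.1 (Chen, Dafnis, and Paouris, 2015, Theorem 3(i)).** *Let $W\sim\mathcal N(0,I)$. Suppose orthogonal projections $P_j$ and weights $\alpha_j>0$ satisfy $\sum_j\alpha_jP_j\preceq I$. If each $Y_j$ is a measurable function of $P_jW$, then*
$$\mathbb E\exp\Big(\sum_jY_j\Big)\le\prod_j\big(\mathbb Ee^{Y_j/\alpha_j}\big)^{\alpha_j}.$$

We also use three standard facts (Vershynin, 2018, Sections 2.5–2.6 and 5.2). Let $q\ge1$.

- If $|Y|\le|N|+\Omega$ with $\Omega\ge1$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{C\Omega^2\lambda^2}$ for all real $\lambda$.
- If $\mathbb Ee^{\lambda Y}\le e^{a^2\lambda^2}$ for all real $\lambda$, then $\|Y\|_{L^q}\le Ca\sqrt q$.
- If $F$ is $a$-Lipschitz, then $\|F(W)-\mathbb EF(W)\|_{L^q}\le Ca\sqrt q$.

We pass from moments to tails through Markov's inequality, $\mathbb P(|Y|>e\|Y\|_{L^H})\le e^{-H}$.

## Appendix B: Section 3 Proofs

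### B.1. An Auxiliary Lemma

**Lemma B.1.** *For $\Omega\ge2$, we have $\sum_k|w_k|=\Omega$, and every Borel $h:\mathbb R\to[0,1]$ satisfies*
$$\Big|\mathbb E\Big[Nh(N)-\sum_kw_kh(N+t_k)\Big]\Big|\le e^{-\Omega^2/2}.$$

*Proof.* The first claim follows from $\sum_{k\in\mathbb Z}(2k+1)^{-2}=\pi^2/4$.

The expectation equals $\int h\kappa$, where $\kappa(y)=y\varphi(y)-\sum_kw_k\varphi(y-t_k)$. Pairing $k$ with $-k-1$ gives
$$\int e^{i\omega y}\kappa(y)\,dy=i\,q(\omega)e^{-\omega^2/2},\qquad q(\omega)=\omega-\sum_kw_k\sin(\omega t_k).$$
The last sum is the Fourier series of the triangle wave that has slopes $\pm1$ and equals $\omega$ on $[-\Omega,\Omega]$. Thus $q$ vanishes on that interval and is $2$-Lipschitz. Cauchy–Schwarz, Plancherel's theorem and integration by parts give, in that order,
$$\|\kappa\|_{L^1}^2\le\pi\int(1+y^2)\kappa^2=\frac12\int\big(q^2+(q'-\omega q)^2\big)e^{-\omega^2}=\frac12\int\big(q'^2+(2-\omega^2)q^2\big)e^{-\omega^2}.$$
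Since $\Omega\ge2$, we have $(2-\omega^2)q^2\le0$ everywhere. The right side is therefore at most $2\int_{|\omega|>\Omega}e^{-\omega^2}\le e^{-\Omega^2}$. ∎

### B.2. Proof of Lemma 3.1

For $\eta>0$ and $Q\succeq0$, define
$$\Phi_\eta(Q)=\Big(I+\sum_j\alpha_jU_j(U_j^\top QU_j+\eta I)^{-1}U_j^\top\Big)^{-1}.$$
This map is continuous, preserves the semidefinite order, and satisfies $0\prec\Phi_\eta(0)\preceq\Phi_\eta(Q)\preceq I$. Its iterates from $I$ therefore decrease to a positive definite fixed point $Q_\eta$.

Put
$$P_j(Q,\eta)=Q^{1/2}U_j(U_j^\top QU_j+\eta I)^{-1}U_j^\top Q^{1/2}.$$
Inverting the fixed-point equation and multiplying on both sides by $Q_\eta^{1/2}$ gives
$$I-Q_\eta=\sum_j\alpha_jP_j(Q_\eta,\eta).$$
Each $P_j$ has rank at most $S$ and eigenvalues in $[0,1]$. Hence $\operatorname{tr}(I-Q_\eta)\le S\sum_j\alpha_j$.

Let $Q$ be a subsequential limit of $Q_\eta$ as $\eta\downarrow0$. It inherits the trace bound. For $\eta<\eta_0$ we have $P_j(Q_\eta,\eta_0)\preceq P_j(Q_\eta,\eta)$, so in the limit $\sum_j\alpha_jP_j(Q,\eta_0)\preceq I$. Finally, the singular value decomposition of $Q^{1/2}U_j$ shows that $P_j(Q,\eta_0)\to\Pi_j$ as $\eta_0\downarrow0$. ∎

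### B.3. Proof of Theorem 3.2

By rescaling, take $\sigma=1$. Write $\xi=M_0G$ with $G\sim\mathcal N(0,I)$, and let $D_s$ be the part of (4) with index $s$. Since $M_s-M_{s+1}=M_sQ_s$,
$$\xi^\top f(Z)-D_f(Z)=\sum_{s<J}E_s+\langle M_JG,f(Z)\rangle,\qquad E_s=\langle M_sQ_sG,f(Z)\rangle-D_s(Z). \tag{6}$$

**Bounding the remainder.** Every $M_s$ has operator norm at most one. By Lemma 3.1,
$$\|M_{s+1}\|_F^2\le\|I-Q_s\|_F^2\le\operatorname{tr}(I-Q_s)\le\tfrac12\|M_s\|_F^2.$$
Thus $\|M_J\|_F^2\le n2^{-J}\le ne^{-\ell}\le SH$. The function $\|M_JG\|$ is $1$-Lipschitz in $G$ and has mean at most $\sqrt{SH}$. Since $\|f\|\le\sqrt n$, the last term in (6) has $L^H$ norm at most $C\sqrt{nSH}$.

**Splitting one stage.** Fix $s$ and drop it from the notation. Represent
$$G=Q^{1/2}W+(I-Q)^{1/2}W'$$
with independent standard Gaussian vectors $W,W'$. Then $\mathbb E[Q^{1/2}W\mid G]=QG$.

Put $b_j=Q^{1/2}a_j$ and $r_j=(I-\Pi_j)b_j$, so that $b_j=c_ju_j+r_j$. Because $Z$ is a function of $G$, we have $E_s=\mathbb E[Y_1+Y_2\mid G]$, where
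$$Y_1=\sum_{j:\,c_j>0}c_jy_j,\qquad Y_2=\sum_{j:\,r_j\ne0}\langle r_j,W\rangle f_j(Z),$$
$$y_j=\langle u_j,W\rangle f_j(Z)-\sum_kw_kf_j\big(Z+t_k\Sigma^{1/2}Q^{1/2}u_j\big).$$
By Jensen's inequality, it suffices to bound the $L^H$ norms of $Y_1$ and $Y_2$. We do so conditionally on $W'$, with bounds that do not depend on its value.

Given $W'$, the statistic $B_jZ$ is a constant plus $(Q^{1/2}U_j)^\top W$. Hence $f_j(Z)$ is a function of $\Pi_jW$. Lemma 3.1 gives
$$\sum_j\|a_j\|^2\Pi_j\preceq2S\,I. \tag{7}$$

**Bounding $Y_1$.** When $c_j>0$, the vector $u_j$ lies in the range of $\Pi_j$. The shift in $y_j$ replaces $W$ by $W+t_ku_j$, so $y_j$ is also a function of $\Pi_jW$.

Apply Lemma B.1 conditionally on the component of $W$ orthogonal to $u_j$. This gives $|\mathbb Ey_j|\le e^{-2\ell}$. Since $c_j\le\|a_j\|\le1$,
$$|\mathbb EY_1|\le ne^{-2\ell}\le ne^{-\ell/2}\le\sqrt{nSH}.$$
Also $|y_j|\le|\langle u_j,W\rangle|+\Omega$. Theorem A.1 with $\alpha_j=\|a_j\|^2/(2S)$ yields
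$$\mathbb Ee^{\lambda(Y_1-\mathbb EY_1)}\le\exp\Big(C\Omega^2\lambda^2\sum_{j:\,c_j>0}\frac{c_j^2}{\alpha_j}\Big)\le\exp(2C\Omega^2\lambda^2nS).$$
Therefore $\|Y_1\|_{L^H}\le C\Omega\sqrt{nSH}$.

**Bounding $Y_2$.** Its $j$th term is a function of $P_jW$, where $P_j=\Pi_j+r_jr_j^\top/\|r_j\|^2$ is an orthogonal projection. We have
$$\|r_j\|\le\|a_j\|,\qquad r_jr_j^\top\preceq2b_jb_j^\top+2\|a_j\|^2\Pi_j,\qquad\sum_jb_jb_j^\top=Q^{1/2}M^\top MQ^{1/2}\preceq I.$$
Together with (7), these imply
$$\sum_j\|r_j\|^2P_j\preceq(2+6S)I\preceq8S\,I.$$
Moreover, $\langle r_j,W\rangle$ is independent of $f_j(Z)\in[0,1]$. Theorem A.1 with weights $\beta_j=\|r_j\|^2/(8S)$ gives
$$\mathbb Ee^{\lambda Y_2}\le\prod_j\exp\Big(\frac{\lambda^2\|r_j\|^2}{2\beta_j}\Big)\le e^{4nS\lambda^2}.$$
Thus $\|Y_2\|_{L^H}\le C\sqrt{nSH}$.

**Combining the stages.** The $L^H$ norm of (6) is at most $CJ\Omega\sqrt{nSH}\le C\,\mathcal E(H)$. Markov's inequality completes the proof. ∎

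### B.4. Proof of Proposition 3.3

Here the VGC is $\sum_jD_j$, with
$$D_j=h^{-1}\,\mathbb E\big[\min(Z_j+\delta,0)-\min(Z_j,0)\mid Z_j\big],\qquad\delta\sim\mathcal N(0,2h+h^2).$$
Its error is the sum of the i.i.d. variables $e_j=\xi_j\mathbb I\{Z_j<0\}-D_j$.

Let $F(s)=\mathbb E\min(1+sN,0)$, so that $F'(s)=-\varphi(1/s)$. Since $Z_j+\delta\sim\mathcal N(1,(1+h)^2)$,
$$\mathbb Ee_j=F'(1)-\frac{F(1+h)-F(1)}h=\frac1h\int_0^h\Big[\varphi\Big(\frac1{1+s}\Big)-\varphi(1)\Big]ds\ge c\min(h,1).$$

By symmetry, $-D_j=h^{-1}\mathbb E[(\delta-|Z_j|)_+\mid Z_j]$. For $h\le1$, the event $|Z_j|\le\sqrt h$ has probability at least $c\sqrt h$. On it, $-D_j\ge c/\sqrt h$ and $|\xi_j|\le2$. Hence $\mathbb Ee_j^2\ge c/\sqrt h$ for all $h$ below a universal constant $h_0\le1$.

The mean squared error is $n\mathbb Ee_1^2+n(n-1)(\mathbb Ee_1)^2$. For $h<h_0$, it is at least $c(nh^{-1/2}+n^2h^2)\ge cn^{6/5}$. For $h\ge h_0$, it is at least $cn^2$. ∎

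## Appendix C: Section 4 Proofs

### C.1. Proof of Theorem 4.1

The error equals $[\xi^\top f(Z)-D_f(Z)]+\xi^\top(x-f(Z))$. By Theorem 3.2 and a union bound, the bracket is at most $C\,\mathcal E(H)$ in absolute value for all $f$, except with probability $\epsilon/4$.

Since $\|x-f(Z)\|_\infty\le1$,
$$|\xi^\top(x-f(Z))|\le\sigma\sqrt\ell\,\|x-f(Z)\|_1+\sum_j\big(|\xi_j|-\sigma\sqrt\ell\big)_+.$$
The last sum involves neither $x$ nor $f$. Its mean is at most $2n\sigma\varphi(\sqrt\ell)\le\sigma\sqrt{nSH}$, and it is $\sigma\sqrt n$-Lipschitz in the standardized noise. It is therefore at most $C\sigma\sqrt{nSH}$, except with probability $e^{-H}\le\epsilon/4$. ∎

### C.2. Proof of Proposition 4.2

(i) Draw $\mu\sim\mathcal N(0,\sigma^2I)$. Given $Z$, the target is Gaussian with variance $\sigma^2\|x(Z)\|^2/2\ge\sigma^2\beta n/2$. Any interval of half-length $\sigma\sqrt{\beta n}/3$ has posterior probability at most $2/(3\sqrt\pi)<1/2$. Averaging over the prior proves the claim.

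(ii) Form $d$ disjoint groups of size $g=\lfloor n/d\rfloor$. For $\theta\in\{0,1\}^d$, take $L=0$, with $l_j=1-2\theta_i$ on group $i$ and $l_j=1$ elsewhere. The policy selects group $i$ exactly when $\theta_i=1$.

Set $\mu_j=s_i\sigma/\sqrt g$ on group $i$ and zero elsewhere, where the $s_i$ are independent uniform signs. A sufficient statistic for $s_i$ has law $\mathcal N(s_i,1)$. Every selection therefore errs on each group with probability at least $\mathbb P(N>1)$, and each error costs $\sigma\sqrt g$. Since $g\ge n/(2d)$, the average regret is at least
$$\mathbb P(N>1)\,\sigma\sqrt{nd/2}\ge\sigma\sqrt{nd}/10.$$
The claim about uniform error follows from Section 2.2. ∎

## Appendix D: Weakly-Coupled Policy Proofs

### D.1. Proof of Theorem 5.1

Fix $\theta$ and a first stage $x^0$ whose feasible set $P$ is nonempty. Write $t=T(z,\theta)$. A *pair* consists of two distinct vertices $y,y'$ of one block $k$. There are at most $nv^2$ pairs. Put $\bar N=nv^2+m$.

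**Step 1: Dual solutions.** Consider the following equations in $\lambda\in\mathbb R^m$:
$$\langle t^k+A_k^\top\lambda,\,y-y'\rangle=0\quad\text{for each pair},\qquad\lambda_i=0\quad\text{for }i\le m.$$
Their normals do not depend on $t$. Call a set $\mathcal I$ of $m$ equations with independent normals a *basis*. Its solution $\lambda_{\mathcal I}(t)$ is linear in $t$. There are at most $(e\bar N/m)^m$ bases, where such powers equal one if $m=0$.

Dualize the coupling constraints. The dual function attains its maximum on $\mathbb R^m_+$. It is affine on each polyhedron obtained by requiring $\lambda\ge0$ and fixing a weak sign for every pair's expression. These polyhedra cover the orthant and contain no lines. Some vertex of one of them is therefore optimal. Thus, for every $t$, some $\lambda_{\mathcal I}(t)$ is dual optimal.

**Step 2: Ties.** The vectors $\pi$ for which $\pi^\top x$ strictly orders the vertices of $P$ lexicographically form a nonempty open set. For any such $\pi$, the lexicographic minimum of a face of $P$ is the unique minimizer of $\pi^\top x$ on that face.

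Choose $\pi$ in this set so that, for every $\lambda'\in\mathbb R^m$, at most $m$ blocks contain a pair with
$$\langle\pi^k+A_k^\top\lambda',\,y-y'\rangle=0. \tag{8}$$
To see that this is possible, take $m+1$ pairs from distinct blocks. The map $\pi\mapsto(\langle\pi^k,y-y'\rangle)$ is onto $\mathbb R^{m+1}$. Solvability of their $m+1$ equations in $\lambda'$ confines $\pi$ to a proper subspace. Only finitely many such subspaces must be avoided.

As $\lambda'$ varies, the left sides of (8) take at most
$$\sum_{i\le m}2^i\binom{\bar N}i\le(2e\bar N/m)^m$$
sign patterns, by the standard count of faces in a hyperplane arrangement. Each pattern $o$ weakly orders the vertices of every block.

**Step 3: The family.** For each $(\theta,x^0,\mathcal I,o)$, define a rule $f$ with $f^0=x^0$. In block $k$, consider the vertices minimizing
$$\langle t^k+A_k^\top\lambda_{\mathcal I}(t),\,y\rangle.$$
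Let $f^k(z)$ be the lowest of them under $o$, with remaining ties broken lexicographically. The displayed cost vector is affine in $z$ and has at most $S$ coordinates, so $f$ is a rank-$S$ rule. The resulting family satisfies $\log(4|\mathcal F|/\epsilon)\le H$.

**Step 4: Approximation.** Fix any $z$ and $\theta$. Let $x=x(z,\theta)$, with first stage $x^0$, and take an optimal $\lambda=\lambda_{\mathcal I}(t)$. Let $F_k$ be the face of block $k$ that minimizes the cost $t^k+A_k^\top\lambda$.

By complementary slackness, the optimal face of $P$ consists of the points whose blocks lie in the $F_k$ and which satisfy the coupling constraints, with equality wherever $\lambda_i>0$. The point $x$ minimizes $\pi^\top x$ on this face. A second application of linear programming duality gives $\lambda'\in\mathbb R^m$ such that
$$x^k\in\arg\min_{y\in F_k}\langle\pi^k+A_k^\top\lambda',\,y\rangle\qquad\text{for all }k\ge1.$$

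Let $o$ be the pattern of $\lambda'$, and let $f$ be the corresponding rule. In every block with no pair satisfying (8), this minimizer is unique and equals $f^k(z)$. Hence
$$\|x-f(z)\|_1\le\min(n,mS)\le\sqrt{nSH}.$$
Theorem 4.1 completes the proof. ∎

### D.2. Proof of Theorem 5.3

**Step 1: The family.** Let $\Lambda=(R^{-8}\mathbb Z)^m\cap[0,R^8]^m$, so that $|\Lambda|\le R^{17m}$. For $(\theta_0,x^0,\lambda_0)\in\Theta_0\times\mathcal X^0\times\Lambda$, define
$$V_k(t)=\min_{y\in\mathcal X^k(x^0)}\ \langle t,y\rangle+\rho(\theta_0)\sum_j\psi(y_j).$$
Let $f^0=x^0$, and let $f^k$ be the lexicographically smallest minimizer at
$$t^k=T^k(Z,\theta_0)+A_k^\top\lambda_0.$$
Given $\zeta$, these are rank-$S$ rules. We apply Theorem 4.1 conditionally on $\zeta$, with $\epsilon/2$ in place of $\epsilon$. It remains to bound the distance term.

**Step 2: Every policy is nearly optimal for some rule.** Put $\delta=\tau/n^2\ge R^{-3}$. Except with probability $2ne^{-n^2/2}\le e^{-n}$, we have $\|\xi\|_\infty\le\sigma n$ and $\|\zeta\|_\infty\le n$. On this event, Assumption 5.2(c) gives $\|Z\|_1\le2R^3$ and $\|T(Z,\theta)\|_1\le R^6$ for all $\theta$.

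Fix $\theta$ and the first stage of $x=x(Z,\theta)$. By Slater's condition, there is an optimal multiplier $\lambda$ for which each $x^k$ minimizes its block of the Lagrangian. Evaluating the Lagrangian at the point in Assumption 5.2(b) gives
$$\|\lambda\|_1\le R(R^6+R^3)\le R^8.$$
Round $\theta$ to $\theta_0\in\Theta_0$ and $\lambda$ to $\lambda_0\in\Lambda$. Each block objective changes uniformly by at most $R^{-8}(R^4+R^3+R^2)\le2R^{-4}$. Since $4R^{-4}\le\delta$, each $x^k$ is $\delta$-optimal for the problem defining $f^k$.

**Step 3: Nearly optimal points are close on average.** Fix a rule and put $r=\tau/n$. Let $e_j$ be the $j$th unit vector. If $y$ is $\delta$-optimal for $V_k(t)$, using it as a feasible point at $t\pm re_j$ gives
$$\frac{V_k(t+re_j)-V_k(t)-\delta}r\le y_j\le\frac{V_k(t)-V_k(t-re_j)+\delta}r.$$
Define $h_j(t)=[V_k(t)-V_k(t-re_j)]/r\in[0,1]$. Two $\delta$-optimal points at $t^k$ then differ in coordinate $j$ by at most
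$$\Delta_j=\min\big\{1,\ h_j(t^k)-h_j(t^k+re_j)+2/n\big\}.$$
Concavity of $V_k$ gives $\Delta_j\ge0$.

By Assumption 5.2(a), $T(Z,\theta_0)$ has the law of $T'+\Gamma^{1/2}W$, where $W$ is standard Gaussian and independent of $T'$. Condition on $T'$. Then $t^k$ has covariance $\Gamma_{kk}\succeq\tau^2I$, so a shift by $re_j$ changes its law by at most $r/\tau=1/n$ in total variation. It follows that $\mathbb E\Delta_j\le3/n$.

**Step 4: Concentration.** Let $X_k$ consist of the rows of $\Gamma^{1/2}$ in $S_k$, and let $P_k$ project onto their span. Then
$$\sum_kP_k=\sum_kX_k^\top\Gamma_{kk}^{-1}X_k\preceq\tau^{-2}\Gamma\preceq pI.$$
Apply Theorem A.1 with weights $1/p$, using $e^u\le1+2u$ on $[0,1]$:
$$\mathbb E\exp\Big(\frac1{pS}\sum_{j\notin S_0}\Delta_j\Big)\le\prod_{k\ge1}\Big(1+\frac2S\sum_{j\in S_k}\mathbb E\Delta_j\Big)^{1/p}\le e^{6/(pS)}.$$
Thus $\sum_j\Delta_j\le6+pSH$, except with probability $e^{-H}$. A union bound makes this hold for all rules, except with probability $\epsilon/8$.

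On the intersection of these events, every $\theta$ has a rule with
$$\|x(Z,\theta)-f(Z)\|_1\le\min(n,7pSH)\le\sqrt{7p\,nSH}.$$
Substituting this into Theorem 4.1 proves the result. ∎
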